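\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{A Critical Dimension for the \\ Consistency of Laplacian Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the Gaussian Laplacian pyramids algorithm recovers a Lipschitz function from noiseless random samples, whatever their distribution. If the bandwidth is divided by $\mu\ge2$ at each level, the answer changes at a dimension of order $\mu\log\mu$. Below it, the mean error decays geometrically, at a rate independent of the separation of the samples. Above it, we construct a distribution for which the extension of a linear function has expected error growing like a power of the sample size, and diverges at almost every point in the limit of large data.
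\end{abstract}

\section{Introduction}
\label{sec-intro}

The Laplacian pyramids (LP) algorithm of Rabin and Coifman \cite{rabin}, which descends from the image pyramid of Burt and Adelson \cite{burt}, extends a function $f$ from finitely many points of $\R^p$. It smooths the data with a wide kernel, and then repeatedly adds the residual smoothed with a narrower one. The usual kernels are Gaussians with bandwidths $\sigma_k=\sigma_0/\mu^k$, often with $\mu=2$.

Leeb \cite{leeb} proved that the residuals at the samples decay geometrically once $\sigma_k<c\delta$, where $\delta$ is the least distance between two samples. Before that level, his analysis allows the residual to double at every step, which bounds the extension by $C_p(\sigma_0/\delta)^{\log_\mu2}$ times the largest data value. Both results deteriorate as data are added. They concern the worst data and the worst evaluation point, so one may hope that $\delta$ can be removed when $f$ is smooth and the error is measured at a typical point. This paper determines, up to a constant factor in the dimension, when that is possible.

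First, we show that it is possible if $p\le\mu\log\mu/600$. The mean error on a Lipschitz function then obeys a geometric bound from the first level on, uniformly over all point sets. We deduce that LP is consistent for every compactly supported sampling distribution (Theorem \ref{thm-conv}).

Second, we show that it is impossible if $\mu\ge2$ and $p\ge C_0\mu\log\mu$. We construct a distribution for which LP, given $n$ exact values of a \emph{linear} function and run to convergence, has expected error at least $cn^\alpha$ at a new point drawn from the same distribution. In the limit of large data, the approximations diverge exponentially at almost every point. As $p\to\infty$, the base of the exponential tends to $2$, the largest value that the doubling estimate of \cite{leeb} permits (Theorem \ref{thm-div}).

Section \ref{sec-intro} continues with the definition of the algorithm and a discussion of earlier work. Section \ref{sec-conv} contains the convergence theorem, and Section \ref{sec-div} the example. Section \ref{sec-conclusion} lists what remains open.

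\subsection{The Laplacian pyramids algorithm for a measure}

Let $\nu$ be a compactly supported probability measure on $\R^p$. For $x\in\R^p$, set
\begin{align}
P_k(x,dy)=\frac{e^{-|x-y|^2/\sigma_k^2}\,\nu(dy)}{\int e^{-|x-y'|^2/\sigma_k^2}\,\nu(dy')},
\qquad P_kg(x)=\int g(y)\,P_k(x,dy).
\end{align}
Given a continuous $f:\R^p\to\R$, the residuals $d_k$, corrections $s_k$ and approximations $f_k$ are
\begin{align}
d_0=f,\qquad s_k=P_kd_k,\qquad d_{k+1}=d_k-s_k,\qquad f_k=s_0+\dots+s_k=f-d_{k+1}.
\end{align}
On the support of $\nu$, we have $\sup|d_k|\le2^k\sup|f|$.

The algorithm of \cite{rabin} is the case where the measure is the empirical measure of samples $X_1,\dots,X_n$. Then $f_k$ converges uniformly to a function $F_n$ with $F_n(X_i)=f(X_i)$, by \cite[Proposition 2.4]{leeb}; repeated samples only put weights on the nodes and do not affect this. If the $X_i$ are drawn independently from $\nu$, induction on $k$ shows that the empirical $f_k$ converges almost surely, locally uniformly, to the $f_k$ of $\nu$. Thus LP for $\nu$ is the limit of large data.

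We call LP \emph{universally consistent} in $\R^p$ if $\E|F_n(X)-f(X)|\to0$ for every $\sigma_0$, every compactly supported $\nu$ and every Lipschitz $f$. Here and below, $X,X_1,\dots,X_n$ are independent with law $\nu$.

\subsection{Earlier results on kernel-based methods}

A single level of LP is the Nadaraya--Watson estimator. With suitable bandwidths it is consistent for bounded responses, for every distribution and in every dimension \cite{devroye}. The failure we exhibit therefore comes from the residual corrections.

With a constant bandwidth, LP is $L_2$ boosting of that estimator, which reduces the bias under smoothness assumptions \cite{dimarzio,park}. Cornillon, Hengartner and Matzner-L{\o}ber \cite{cornillon} showed that such boosting can diverge when the kernel is not positive definite. The Gaussian is positive definite, so their mechanism is absent here.

For decreasing bandwidths, Fern\'andez et al.\ \cite{fernandez} proposed a stopping rule to keep LP from overfitting. Zhao and Giannakis \cite{zhao} studied LP in the limit of large data. They require $I-P_k$ to be a contraction, and arrange this by normalizing the kernel differently. Sharon, Sherbu Cohen and Wendland \cite{sharon} proved convergence of a related residual scheme on quasi-uniform point sets. We know of no earlier theorem, positive or negative, on the consistency of the original algorithm for arbitrary distributions.

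\subsection{Notation}

We write $\|\cdot\|_q$ for the norm of $L^q(\nu)$, $\widehat Q$ for the convex hull of $Q$, and $\osc_Qg=\sup_Qg-\inf_Qg$. Logarithms are natural. If $Y$ has law $P_k(x,\cdot)$, differentiation under the integral gives
\begin{align}
\label{eq-cov}
\nabla s_k(x)=\frac{2}{\sigma_k^2}\Cov(d_k(Y),Y),\qquad
\nabla^2s_k(x)=\frac4{\sigma_k^4}\E\big[(d_k(Y)-s_k(x))(Y-\E Y)(Y-\E Y)^T\big].
\end{align}

\section{Analysis of LP: convergence below the critical dimension}
\label{sec-conv}

In this section we prove an error bound that does not involve the geometry of the samples.

\begin{thm}
\label{thm-conv}
Suppose $1\le p\le\mu\log\mu/600$, and let $q=\mu^{4/3}/16$. There are $C,\alpha>0$ and $\vartheta<1$, depending only on $\mu$, such that for every compactly supported $\nu$ on $\R^p$ and every Lipschitz $f$:
\begin{enumerate}
\item[(a)] $\|f_k-f\|_q\le C\sigma_0\Lip(f)\,\vartheta^k$ for all $k\ge0$. In particular, $f_k\to f$ $\nu$-almost everywhere.
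\item[(b)] $\E|F_n(X)-f(X)|=O(n^{-\alpha})$.
\end{enumerate}
\end{thm}

The hypothesis forces $\mu>120$ and $q>2$, which we assume throughout the section.

\subsection{A maximal function for the residuals}

We start with a form of the covering lemma of kernel regression (see \cite{devroye}), with an explicit constant.

\begin{lem}
\label{lem-cover}
If $g\ge0$, then $\iint g(y)\,e^{|x-y|^2/(2\sigma_k^2)}P_k(x,dy)\,\nu(dx)\le10^p\int g\,d\nu$.
\end{lem}

\begin{proof}
Scale so that $\sigma_k=1$. Fix $y$, and tile $\R^p$ by unit cubes $B$ centered on $y+\mathbb Z^p$. For $x\in B$, the denominator of $P_k(x,\cdot)$ is at least $e^{-p}\nu(B)$. The integral in $x$ is therefore at most
\[
e^p\sum_B\sup_{x\in B}e^{-|x-y|^2/2}=e^p\Big(1+2\sum_{m\ge1}e^{-(m-1/2)^2/2}\Big)^p\le10^p.\qedhere
\]
\end{proof}

We measure oscillation at scale $\sigma_k$ by a maximal function, in the spirit of the pointwise gradients of Haj{\l}asz \cite{hajlasz}:
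\begin{align}
M_kg(x)=\sup_{x'\in\R^p}|g(x')-g(x)|\exp\Big(-\frac{|x'-x|^2}{16q\sigma_k^2}\Big).
\end{align}
Let $\psi(b)=\sup_{a\ge0}e^{-ab}\tanh a$. The inequalities $\tanh a\le a$ and $\tanh a\le\exp(-e^{-2a})$ give
\begin{align}
\label{eq-psi}
\psi(b)\le\frac1{eb},\qquad\psi(b)\le\sup_{u>0}u^{b/2}e^{-u}\le b^{b/2}.
\end{align}

\begin{prop}
\label{prop-max}
For continuous $g$ and $j<k$,
\begin{align}
\|M_kP_jg\|_q\le(2\cdot10^p)^{1/q}\,\psi\Big(\frac{\mu^{k-j}}{16q}\Big)\|M_jg\|_q.
\end{align}
\end{prop}

\begin{proof}
Fix $x,x'$, and write $P=P_j(x,\cdot)$ and $P'=P_j(x',\cdot)$. Put $z=(x'-x)/\sigma_j$, $w=(y-x)/\sigma_j$ and $w'=(y'-x)/\sigma_j$. Then $P'(dy)=Z^{-1}e^{2\ip zw}P(dy)$, where $Z=\int e^{2\ip zw}P(dy)$. The expression
\[
\big(1-\tanh\ip z{w-w'}\big)e^{2\ip zw}=\frac{e^{\ip z{w+w'}}}{\cosh\ip z{w-w'}}
\]
is symmetric in $y,y'$, while $g(y)-g(y')$ is antisymmetric. Hence
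\begin{align}
\label{eq-tanh}
P_jg(x')-P_jg(x)=\iint\big(g(y)-g(y')\big)\tanh\ip z{w-w'}\;P'(dy)P(dy').
\end{align}

Apply Jensen's inequality to the $q$-th power of the absolute value. Let $r=\max(|w|,|w'|)$, and let $y^*$ be the one of $y,y'$ that attains this maximum. Let $F(r)$ be the $P$-measure of the closed ball of radius $r\sigma_j$ about $x$. Then
\[
|g(y)-g(y')|^q\le M_jg(y^*)^qe^{r^2/4},\qquad
|\tanh\ip z{w-w'}|\le\tanh(2|z|r),\qquad
Z\ge e^{-2|z|r}F(r).
\]
Integration over the nearer point cancels the factor $1/F(r)$. So, now with $r=|w|$,
\[
|P_jg(x')-P_jg(x)|^q\le2\int M_jg(y)^q\,e^{r^2/4+4|z|r}\tanh^q(2|z|r)\,P(dy).
\]

Put $t=|x'-x|/\sigma_k=\mu^{k-j}|z|$ and $a=2|z|r$. Since $r^2/4+t^2/16\ge rt/4$ and $4|z|r\le rt/8$,
\[
\frac{r^2}4+4|z|r-\frac{t^2}{16}\le\frac{r^2}2-\frac{rt}8=\frac{r^2}2-\frac{a\mu^{k-j}}{16}.
\]
Multiplying by $e^{-t^2/16}$ and taking the supremum over $x'$, we get
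\[
M_kP_jg(x)^q\le2\,\psi\Big(\frac{\mu^{k-j}}{16q}\Big)^q\int M_jg(y)^qe^{|w|^2/2}P_j(x,dy).
\]
Now integrate in $x$ and use Lemma \ref{lem-cover}.
\end{proof}

\subsection{Convergence of LP}

\begin{proof}[Proof of Theorem \ref{thm-conv}(a)]
Let $\kappa=\frac1{12}\mu^{-1/3}\log\mu$, so that $\mu^{-2/3}\le\kappa\le0.1$. The bound on $p$ gives $(2\cdot10^p)^{1/q}\le e^{3p/q}\le e^\kappa$. Also $M_kf\le2\sqrt q\,\Lip(f)\sigma_k$. Applying Proposition \ref{prop-max} and \eqref{eq-psi} to $d_k=f-\sum_{j<k}P_jd_j$, we find
\begin{align}
\|M_kd_k\|_q\le2\sqrt q\,\Lip(f)\sigma_k+\sum_{j<k}a_{k-j}\|M_jd_j\|_q,
\end{align}
where $a_1=e^{-\kappa}$ and $a_i=e^{\kappa-1}\mu^{4/3-i}$ for $i\ge2$. These coefficients sum to at most $e^{-\kappa}+\kappa/2<1$. We may therefore choose $\vartheta\in(1/\mu,1)$ with $\sum_ia_i\vartheta^{-i}<1$, and induction gives $\|M_kd_k\|_q\le C\sigma_0\Lip(f)\vartheta^k$. Finally,
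\[
|d_{k+1}(x)|^q\le\int|d_k(x)-d_k(y)|^qP_k(x,dy)\le\int M_kd_k(y)^qe^{|x-y|^2/(16\sigma_k^2)}P_k(x,dy),
\]
so $\|d_{k+1}\|_q\le e^\kappa\|M_kd_k\|_q$ by Lemma \ref{lem-cover}. Summability of these norms gives convergence almost everywhere.
\end{proof}

\subsection{Extension from random samples}

We use the following form of Stone's lemma \cite[Lemma 6.2]{gyorfi}. Fix $y$, and let $m(x)$ be the $\nu$-measure of the closed ball with center $x$ and radius $|x-y|$. Then $\nu\{m\le a\}\le C_pa$ for every $a>0$, where $C_p$ depends only on $p$.

\begin{proof}[Proof of Theorem \ref{thm-conv}(b)]
Here $d_k$ and $s_k$ refer to the empirical measure. Let $r_i(x)$ be the number of indices $l$ with $|X_l-x|\le|X_i-x|$, and let $b_i=\int r_i^{-1}d\nu$. Given $X_i=y$, the variable $r_i(x)-1$ is binomial with parameters $n-1$ and $m(x)$, so $\E\,r_i(x)^{-2}\le2/(nm(x))^2$. By Minkowski's inequality and Stone's lemma,
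\[
\E[b_i^2\mid X_i=y]^{1/2}\le\int\min\Big(1,\frac2{nm}\Big)d\nu\le\int_0^1\min\Big(1,\frac{2C_p}{nt}\Big)dt=O\Big(\frac{\log n}n\Big).
\]
Part (a) gives $\sum_id_k(X_i)^2=O(n\vartheta^{2k})$ for every sample. By the Cauchy--Schwarz inequality,
\begin{align}
\label{eq-rank}
\E\sum_i\frac{|d_k(X_i)|}{r_i(X)}=\E\sum_i|d_k(X_i)|\,b_i=O(\vartheta^k\log n).
\end{align}

Probability weights on the samples that are a nonincreasing function of the distance to $X$ are bounded by $1/r_i(X)$. So \eqref{eq-rank} bounds $\E|s_k(X)|$. It also bounds $\E|d_k(X')|$, where $X'$ is a sample nearest to $X$, with ties broken at random.

Covering the support by cubes of side $h=n^{-1/(p+1)}$ gives $\E|X-X'|=O(h+h^{-p}/n)=O(h)$. By \eqref{eq-cov}, $\Lip(d_k)=O((2\mu^2)^k)$. Since $f-F_n=d_k-\sum_{j\ge k}s_j$, we obtain
\[
\E|F_n(X)-f(X)|=O\big(\vartheta^k\log n+(2\mu^2)^kn^{-1/(p+1)}\big).
\]
Take $k=\lceil c\log n\rceil$ with $c=c(\mu)>0$ small.
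\end{proof}

\section{Example: divergence above the critical dimension}
\label{sec-div}

We now show that the restriction on $p$ in Theorem \ref{thm-conv} has the right order.

\begin{thm}
\label{thm-div}
There is an absolute constant $C_0$ with the following property. Let $\sigma_0>0$, $\mu\ge2$ and $p\ge C_0\mu\log\mu$. Then there are a compactly supported probability measure $\nu$ on $\R^p$ without atoms, a linear function $f$, and constants $c,\alpha>0$ and $\lambda\ge1+1/(4\mu)$, such that:
\begin{enumerate}
\item[(a)] $\limsup_{k\to\infty}|f_k(x)|^{1/k}\ge\lambda$ for $\nu$-almost every $x$.
\item[(b)] $\|f_k-f\|_1\ge c\lambda^k$ for all $k\ge0$.
\item[(c)] $\E|F_n(X)-f(X)|\ge cn^\alpha$ for all large $n$.
\end{enumerate}
For fixed $\mu$, we may take $\lambda\to2$ as $p\to\infty$.
\end{thm}

A counterexample in one dimension embeds in all higher ones, so the two theorems locate a threshold.

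\begin{cor}
For every $\mu\ge2$ there is an integer $p^*(\mu)$ such that LP is universally consistent in $\R^p$ exactly when $p<p^*(\mu)$. It satisfies
\[
\mu\log\mu/600<p^*(\mu)\le\lceil C_0\mu\log\mu\rceil.
\]
\end{cor}

The measure lives on a Cantor set. At each scale, most of the mass is spread over many nearly orthogonal directions, and a little lies in two small clusters near the center, which we call hubs. The kernel of that scale gives almost all its weight to the hubs, so $s_k$ is nearly a sigmoid across the hyperplane between them. We place later pairs of hubs across this hyperplane, oriented so that successive corrections reinforce one another. Almost every point eventually falls into a hub, where the amplification stops. We restart it inside each hub, in the direction of the gradient that the residual has there.

\subsection{Construction of the measure}

By scaling we take $\sigma_0=1$. Set $\eta=10^{-4}$ and
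\begin{align}
\begin{gathered}
\rho=\eta\sqrt{p/10},\qquad R=\eta\rho,\qquad N=\lceil e^{2\rho^2}\rceil,\qquad\gamma=e^{-\rho^2/2},\\
\ep=e^{-\rho},\qquad G=\lceil2\rho\rceil,\qquad W=\lceil\log\rho\rceil.
\end{gathered}
\end{align}
By choosing $C_0$ large, we may assume that $\rho$ exceeds any given absolute constant and that
\begin{align}
\label{eq-R}
R^2\ge50\mu\log\mu.
\end{align}
Note that $\mu\le\rho^2$ and $\mu^{-G}\le\ep$. We write $O^*(b)$ for a quantity of norm at most $e^{C\log^2\rho}\,b$, with $C$ absolute. Such factors absorb powers of $\rho$ and $\mu$, and are eventually smaller than any fixed positive power of $1/\ep$.

\paragraph{Directions.}
Let $V\subset\R^p$ be a subspace of dimension $G+1$. In $V^\perp$, choose $GN$ unit vectors whose pairwise inner products are at most $\eta$ in absolute value. Normalized random sign vectors will do: since $\dim V^\perp\ge0.9p$, Hoeffding's inequality bounds the probability of failure by $(GN)^2e^{-4.5\rho^2}<1$. Divide these vectors into classes $Z_t$ of size $N$, indexed by $t$ modulo $G$.

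In $V$, choose unit vectors $u_t$, also indexed modulo $G$, such that
\begin{align}
\label{eq-gram}
\ip{u_t}{u_{t+i}}=-2^{-i-2}\quad(1\le i\le W),\qquad\ip{u_t}{u_{t+i}}=0\quad(W<i<G-W).
\end{align}
They exist because this Gram matrix is diagonally dominant. Its common row sum is at least $1/2$, so the unit vector $u'$ along $\sum_tu_t$ satisfies $\ip{u'}{u_t}\ge(2G)^{-1/2}$. Let $u''\in V$ be a unit vector orthogonal to every $u_t$. The unit vectors $v_0=(u'+u'')/\sqrt2$ and $z=(2u''-u')/\sqrt5$ satisfy
\begin{align}
\label{eq-signs}
\ip{v_0}{u_t}\ge\frac1{2\sqrt G},\qquad\ip z{u_t}\le-\frac1{4\sqrt G},\qquad\ip{v_0}z\ge0.3.
\end{align}
The function to be extended is $f(x)=\ip{v_0}x$.

\paragraph{Digits.}
The measure $\nu$ is the law of $\sum_{k\ge0}\sigma_k\xi_k$, where the digits $\xi_k$ are drawn in \emph{generations}. A generation has a starting level $a$ and an orthogonal matrix $U$, its \emph{frame}. The first has $a=0$ and $U=I$. At level $k=a+t$ of a generation, we take one of the following steps.
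\begin{itemize}
\item With probability $1-\gamma$, a \emph{bulk step}: $\xi_k=\rho U\zeta$, with $\zeta$ uniform in $Z_t$. The generation continues.
\item With probability $\gamma/2$ for each sign, a \emph{hub step}: $\xi_k=\pm RUu_t$. The generation ends. The next $G-1$ steps are \emph{idle}, with digit $0$, and a new generation starts at level $k+G$.
\end{itemize}
The frame of the new generation is a function of the preceding steps. We choose it in Section \ref{sec-frames}; until then it is arbitrary.

A \emph{cell} $Q$ of level $k$ is the compact set of sums compatible with given steps $0,\dots,k-1$. Its \emph{center} is $\sum_{i<k}\sigma_i\xi_i$. The center lies in $\widehat Q$, since it is the mean of the points obtained by taking a hub step of random sign at every opportunity. A cell is \emph{active} if its next step is not idle. An active cell has $N$ bulk children and two other children, its \emph{hubs}.

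\begin{lem}
\label{lem-geom}
Let $Q$ be an active cell of level $k$. Put the origin at its center, and measure lengths in units of $\rho\sigma_k$.
\begin{enumerate}
\item[(i)] The hubs lie within $2\eta$ of $0$. If $x\in\widehat Q$ and $|y|\le2\eta$, then $|x-y|^2\le1.34$.
\item[(ii)] Let $x,y$ lie in the convex hulls of different children. Then $|x-y|^2\ge0.99$ if one child is a bulk child, and $|x-y|^2\ge1.99$ if both are.
\item[(iii)] $\ip xy\ge-0.01$ for all $x,y\in\widehat Q$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $U=I$. Because of the idle steps, every $x\in Q$ has the form $\sum_{i<m}\mu^{-i}\zeta_i+x'$, where $m\le G$, the $\zeta_i$ belong to consecutive classes, and $|x'|\le\eta+2\mu^{-G}\le2\eta$. On the hubs $m=0$. Thus $|x|\le(4/3+4\eta)^{1/2}+2\eta$, and $\ip xy\ge-13\eta$ for $x,y\in Q$. This gives (i) and (iii).

For $\zeta$ in the current class, $\ip x\zeta$ is within $4\eta$ of $1$ on the child labeled $\zeta$, and within $4\eta$ of $0$ on the other children. Testing $x-y$ against $\zeta$, or against $\zeta-\zeta'$, gives (ii).
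\end{proof}

Consequently every cell of level $k$ has diameter at most $3\rho\sigma_k$. A hub of such a cell is an active cell of level $k+G$, so it has diameter at most $3\rho\ep\sigma_k$. The children of a cell are therefore disjoint, the measure of a cell is the product of the probabilities of its steps, and $\nu$ has no atoms.

\subsection{Localization of the kernels}

Fix a branch $Q_0\supset Q_1\supset\cdots$ of cells. If $Q_k$ is active, denote its hubs by $H_k^\pm$ and their centers by $h_k^\pm$. To cover random samples as well, we run LP with a measure $\omega$ in either of two settings.
\begin{enumerate}
\item[(A)] $\omega=\nu$, the branch is arbitrary, and $K=\infty$.
\item[(B)] $K$ is finite, steps $0,\dots,K-1$ are bulk steps, and $\omega$ is a probability measure on $Q_0$ with
\[
\omega(Q_i)\le2\nu(Q_i)\quad(i\le K),\qquad|\omega(H_i^\pm)/\nu(H_i^\pm)-1|\le\ep\quad(i<K).
\]
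\end{enumerate}

For a hub $H$, let $H^\circ$ be the part of $H$ on which the new generation begins with at least $G$ bulk steps. Define $C_j=H_j^+\cup H_j^-$ if step $j$ is a bulk step. Otherwise $Q_{j+1}$ is a hub $H$, and we define $C_j=H^\circ$.

\begin{lem}
\label{lem-loc}
In either setting,
\begin{align}
\label{eq-loc1}
P_j(x,Q_i\setminus Q_{i+1})&\le\ep^{j-i}&&\text{if }x\in\widehat Q_{i+1},\ i+1<K,\ j>i,\\
\label{eq-loc2}
P_j(x,Q_j\setminus C_j)&\le\ep&&\text{if }x\in\widehat Q_{j+1},\ j<K.
\end{align}
\end{lem}

\begin{proof}
If $|x-y|^2-|x-y'|^2\ge\Delta$ for all $y\in S$ and $y'\in S'$, then
\begin{align}
\label{eq-compare}
P_j(x,S)\le\frac{\omega(S)}{\omega(S')}\,e^{-\Delta/\sigma_j^2}.
\end{align}
We take the values of $\Delta$ from Lemma \ref{lem-geom}.

\emph{Bulk steps.} For \eqref{eq-loc1}, let $S'$ be the union of the hubs of $Q_{i+1}$. The mass ratio is at most $3N/\gamma$, and $\Delta=(0.99-1.34/4)\rho^2\sigma_i^2$. This gives the bound $4\exp((2.5-0.655\cdot4^{j-i})\rho^2)\le\ep^{j-i}$.

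For \eqref{eq-loc2}, let $S'=C_j$. The child $Q_{j+1}$ contributes at most $3(N\gamma)^{-1}e^{1.34\rho^2}$, and the other bulk children together at most $3\gamma^{-1}e^{-0.65\rho^2}$. Both terms are at most $3e^{-0.15\rho^2}$.

\emph{Hub and idle steps.} These occur only in setting (A), and $Q_i\setminus Q_{i+1}$ is empty for an idle step. Let step $i$ enter the hub $H$, and let $x\in\widehat H$. Comparing the other hub and the bulk children with $S'=H$, we get for all $j\ge i$
\[
P_j(x,Q_i\setminus H)\le e^{-2R^24^{j-i}}+2\gamma^{-1}e^{-0.98\rho^24^{j-i}}\le\tfrac12\ep^{j-i+1}.
\]

It remains to prove $P_j(x,H\setminus H^\circ)\le\ep/2$ for $i\le j<i+G$. With the origin at the center of $H$, the density of $P_j(x,\cdot)$ is proportional to
\[
\chi(x,y)=\exp\big((2\ip xy-|y|^2)/\sigma_j^2\big)=\exp\big((|x|^2-|x-y|^2)/\sigma_j^2\big).
\]
Apply Lemma \ref{lem-geom} to $H$, noting that $\sigma_{i+G}^2/\sigma_j^2\le1/4$. For $y\in H$ we get $e^{-0.34\rho^2}\le\chi\le e^{0.34\rho^2}$. The integral of $\chi$ over $H\setminus H^\circ$ is convex in $x$, so in bounding it we may assume $x\in H$. Then $\chi\le e^{0.09\rho^2}$ unless $x$ and $y$ lie in the same bulk child of $H$. Since $\nu(H\setminus H^\circ)\le G\gamma\,\nu(H)$,
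\[
P_j(x,H\setminus H^\circ)\le e^{0.34\rho^2}\big(G\gamma e^{0.09\rho^2}+N^{-1}e^{0.34\rho^2}\big)\le\ep/2.\qedhere
\]
\end{proof}

The residuals may have very different sizes on different branches, so we need error bounds relative to their local size. With $\Gamma=4\mu^2$, define
\begin{align}
[g]_k=\max_{l\le k}\Gamma^{l-k}\osc_{Q_l}g,\qquad
L_k=\max_{l\le k}\mu^{-3(k-l)/2}\sigma_l\sup_{\widehat Q_l}|\nabla d_l|.
\end{align}

\begin{lem}
\label{lem-deriv}
Let $k<K$. Then $[d_j]_k\le4^{j-k}\cdot3\rho L_k$ for all $j\ge k$, and $\nabla^2d_k=O^*(L_k/\sigma_k^2)$ on $\widehat Q_k$. If $x\in\widehat Q_{k+1}$ and $Y$ has law $P_k(x,\cdot)$, then
\begin{align}
\label{eq-core}
\nabla s_k(x)=\frac2{\sigma_k^2}\Cov\big(d_k(Y),Y\mid Y\in C_k\big)+O^*(\ep L_k/\sigma_k).
\end{align}
\end{lem}

\begin{proof}
For $l\le k\le j$ and $x\in Q_l$, \eqref{eq-loc1} gives
\[
|g(x)-P_jg(x)|\le\osc_{Q_l}g+\sum_{i<l}\ep^{j-i}\osc_{Q_i}g\le2\Gamma^{k-l}[g]_k.
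\]
Thus $[d_{j+1}]_k\le4[d_j]_k$. In particular $[d_{k+1}]_{k+1}\le\max(3\rho L_{k+1},\mu^{-2}[d_k]_k)$, so $[d_k]_k\le3\rho L_k$ by induction. The first claim follows.

Next fix $y_0\in Q_k$, and consider the variables $(d_k(Y)-d_k(y_0))/(3\rho L_k)$ and $(Y-y_0)/(3\rho\sigma_k)$. They are bounded by $1$ on $Q_k$. They are bounded by $\Gamma^m$ on $Q_{k-m}\setminus Q_{k-m+1}$, which has probability at most $\ep^m$. Their joint moments of order at most three are therefore $O(1)$. By \eqref{eq-loc2}, conditioning on $C_k$ changes these moments by $O(\Gamma^3\ep)$. Now \eqref{eq-cov} yields \eqref{eq-core}, and also $\nabla^2s_k=O^*(L_k/\sigma_k^2)$ on $\widehat Q_{k+1}$.

Since $f$ is linear and $L_i/\sigma_i^2\le\mu^{-(k-i)/2}L_k/\sigma_k^2$ for $i<k$, summing over the earlier levels bounds $\nabla^2d_k$.
\end{proof}

\subsection{Growth of the residuals}

For an active cell $Q_k$, put
\begin{align}
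A_k=\tfrac12\big(d_k(h_k^+)-d_k(h_k^-)\big),\qquad\text{so that }|A_k|\le RL_k.
\end{align}
These numbers will satisfy a recursion with coefficients $\theta_i=\tanh(R^2(2\mu)^{-i}/2)$. Let $\lambda_0$ be the positive solution of
\begin{align}
\label{eq-root}
(\theta_1-\ep^{1/3})\lambda_0^{-1}+\sum_{i=2}^W\theta_i\lambda_0^{-i}=1.
\end{align}
Condition \eqref{eq-R} gives $\theta_1\ge1-2\mu^{-25}$ and $\theta_2\ge\tanh(4/\mu)\ge1.9/\mu$. The first two terms of \eqref{eq-root} then sum to more than $1$ at $1+1/(2\mu)$. Hence $1+1/(2\mu)\le\lambda_0<2$. This is the step that requires $p$ of order $\mu\log\mu$. If $\mu$ is fixed and $p\to\infty$, then $W\to\infty$ and every $\theta_i\to1$, so $\lambda_0\to2$.

A generation with starting level $a$ and frame $U$ is \emph{aligned with $v$} if $v$ is a positive multiple of $Uv_0$ and
\begin{align}
\label{eq-aligned}
\sup_{\widehat Q_a}|\nabla d_a-v|\le\sqrt\ep\,|v|,\qquad L_a\le2|v|\sigma_a.
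\end{align}
The first generation is aligned with $v_0$.

\begin{prop}
\label{prop-grow}
In either setting, suppose that a generation is aligned with $v$ and begins with $T$ bulk steps, where $k=a+T\le K$. Then
\begin{align}
\label{eq-grow}
A_k\ge3^{-W}\lambda_0^T|v|\sigma_a,\qquad L_k\le10RA_k.
\end{align}
Moreover, for either sign, $v'=\nabla d_k(h_k^\pm)$ satisfies
\begin{align}
\label{eq-seed}
\ip{v'}{Uz}\ge|v|/10,\qquad L_k=O^*(|v'|\sigma_k).
\end{align}
\end{prop}

\begin{proof}
Shift the indices, and normalize so that $a=0$, $\sigma_0=1$, $U=I$, $v=v_0$, and the starting cell is centered at $0$. The centers of $Q_0,\dots,Q_T$ then lie in $V^\perp$. Put $\varphi_j(x)=\tanh(2R\ip{u_j}x/\sigma_j)$.

\emph{Step 1: the form of the corrections.} Let $j<T$ and $x\in\widehat Q_{j+1}$. On $H_j^\pm$ we have $y=h_j^\pm+O^*(\ep\sigma_j)$ and $d_j(y)=d_j(h_j^\pm)+O^*(\ep L_j)$. Also
\[
\log\frac{P_j(x,H_j^+)}{P_j(x,H_j^-)}=\frac{4R\ip{u_j}x}{\sigma_j}+O^*(\ep).
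\]
Given $Y\in C_j$, the sign of the hub containing $Y$ therefore has variance $1-\varphi_j(x)^2+O^*(\ep)$. By \eqref{eq-core}, $\nabla s_j=A_j\nabla\varphi_j+O^*(\ep L_j/\sigma_j)$. So on $\widehat Q_t$, for $t\le T$,
\begin{align}
\label{eq-form}
\nabla d_t=v_0-\sum_{0\le j<t}A_j\nabla\varphi_j+\mathcal E_t,\qquad
\sigma_t|\mathcal E_t|\le\sqrt\ep\,\mu^{-t}+O^*(\ep)\sum_{0\le j<t}\mu^{j-t}L_j.
\end{align}

\emph{Step 2: the recursion.} By \eqref{eq-signs} and \eqref{eq-aligned}, $A_0\ge R(\ip{v_0}{u_0}-\sqrt\ep)\ge1$ and $L_0\le10RA_0$. We prove by induction that $A_t\ge\frac34A_{t-1}$ and $L_t\le10RA_t$ for $1\le t\le T$. If these hold before $t$, then
\begin{align}
\label{eq-past}
\mu^{j-t}A_j\le\tfrac34\big(\tfrac23\big)^{t-j}A_{t-1}\qquad(0\le j<t).
\end{align}
Inserting this in \eqref{eq-form} gives, on $\widehat Q_t$,
\begin{align}
\label{eq-sizes}
\sigma_t|\mathcal E_t|\le\sqrt\ep\,A_{t-1},\qquad\sigma_t|\nabla d_t|\le4RA_{t-1}.
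\end{align}
Integrate \eqref{eq-form} from $h_t^-$ to $h_t^+$, and discard the positive contribution of $v_0$:
\[
A_t\ge-\sum_{0\le j<t}A_j\tanh\big(2R^2\mu^{j-t}\ip{u_j}{u_t}\big)-R\sqrt\ep\,A_{t-1}.
\]
The terms with $W<t-j<G-W$ vanish by \eqref{eq-gram}. By \eqref{eq-past}, those with $t-j\ge G-W$ have total size at most $5R^2(2/3)^{G-W}A_{t-1}\le\sqrt\ep A_{t-1}$. Hence
\begin{align}
\label{eq-rec}
A_t\ge\sum_{i=1}^{\min(t,W)}\theta_iA_{t-i}-\ep^{1/3}A_{t-1}.
\end{align}
This gives $A_t\ge\frac34A_{t-1}$. Then $L_t\le\max(\mu^{-3/2}L_{t-1},4RA_{t-1})\le10RA_t$, which closes the induction.

For $t<W$ we have $A_t\ge(3/4)^t\ge3^{-W}\lambda_0^t$. By \eqref{eq-rec} and \eqref{eq-root}, the bound $A_t\ge3^{-W}\lambda_0^t$ persists for $t\ge W$. This proves \eqref{eq-grow}.

\emph{Step 3: the gradient at a hub.} By \eqref{eq-form} and \eqref{eq-signs}, $\ip{v'}z=B+\ip{\mathcal E_T}z$, where
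\[
B=\ip{v_0}z+\sum_{0\le j<T}\frac{2RA_j}{\sigma_j}\sech^2\big(2R^2\mu^{j-T}\ip{u_j}{u_T}\big)\,|\ip{u_j}z|\ \ge\ 0.3.
\]
We claim that $A_T/\sigma_T=O^*(B)$. We have $A_0\le2R$, and $A_t\le4R^2A_{t-1}$ by \eqref{eq-sizes}. So $A_t/\sigma_t$ grows by a factor $O^*(1)$ over any $W+1$ levels. This proves the claim when $T\le W$. When $T>W$, use the term $j=T-W-1$ of $B$, in which $\ip{u_j}{u_T}=0$.

It follows that $|\mathcal E_T|\le2\sqrt\ep A_T/\sigma_T\le B/2$. Thus $\ip{v'}z\ge B/2$, which gives both parts of \eqref{eq-seed}.
\end{proof}

The next result shows that the gradient at a hub survives the idle steps.

\begin{prop}
\label{prop-restart}
In setting (A), suppose that an aligned generation ends at step $k$ in a hub $H$ with center $h$, and let $v'=\nabla d_k(h)$. If the next frame $U'$ satisfies $U'v_0=v'/|v'|$, then the next generation is aligned with $v'$.
\end{prop}

\begin{proof}
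Let $a'=k+G$, and put $\beta_j=\sup_{\widehat H}|\nabla d_j-v'|/|v'|$ for $k\le j\le a'$. The bound on $\nabla^2d_k$ in Lemma \ref{lem-deriv}, together with \eqref{eq-seed}, gives $\beta_k=O^*(\ep)$. As long as $\beta_k,\dots,\beta_j\le1$, we have
\begin{align}
\label{eq-idle}
L_j\le\max\big(\mu^{-3(j-k)/2}L_k,\,2|v'|\sigma_j\big)\le\max\big(O^*(\mu^{-(j-k)/2}),\,2\big)\,|v'|\sigma_j.
\end{align}

Let $j<a'$ and $y\in C_j=H^\circ$. The first $G$ digits of $y$ in the new generation are orthogonal to $v'$. By Lemma \ref{lem-geom},
\[
|y-h|\le1.2\rho\sigma_{a'},\qquad|d_j(y)-d_j(h)|\le1.2\rho\sigma_{a'}|v'|(\ep+\beta_j).
\]
Using these bounds in \eqref{eq-core}, we obtain
\[
\beta_{j+1}\le(1+3\rho^24^{j-a'})\beta_j+O^*(\ep).
\]
There are $G$ such steps, and $\prod_{m\ge1}(1+3\rho^24^{-m})=O^*(1)$. By induction, $\beta_j=O^*(\ep)\le\sqrt\ep$ for all $j\le a'$. Finally, \eqref{eq-idle} at $j=a'$ gives $L_{a'}\le2|v'|\sigma_{a'}$.
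\end{proof}

Since \eqref{eq-aligned} is recovered with the same constants, errors do not accumulate from one generation to the next.

\subsection{The choice of frames}
\label{sec-frames}

The gradient $v'$ depends on all of $\nu$, including the frame that should point along it. We therefore choose all frames at once, by a fixed point argument.

\begin{prop}
\label{prop-frames}
The frames can be chosen so that, in setting (A), every generation after the first is aligned with the gradient $v'$ at the hub in which it starts.
\end{prop}

\begin{proof}
Let $\mathbb S=\{\tau\in\R^p:|\tau|=1,\ \ip\tau z\ge0\}$. Since $-v_0\notin\mathbb S$, the orthogonal matrix
\[
\Omega(\tau)=\frac{2(v_0+\tau)(v_0+\tau)^T}{|v_0+\tau|^2}-I
\]
is continuous on $\mathbb S$, and it maps $v_0$ to $\tau$. Index the hubs by the countably many sequences of steps that lead to them. Give each hub $H$ a parameter $\tau_H\in\mathbb S$, and let the generation starting in $H$ have frame $U\Omega(\tau_H)$, where $U$ is the preceding frame. The parameter space $\prod_H\mathbb S$ is homeomorphic to a countable product of closed balls. By the Schauder--Tychonoff theorem, each continuous self-map of it has a fixed point.

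The law of the steps does not depend on the parameters, while the point and the centers determined by a sequence of steps depend continuously on them. By dominated convergence and induction on $k$, both $d_k(x)$ and $\nabla d_k(x)$ are jointly continuous in $x$ and the parameters.

Suppose that $H$ has center $h$ and ends the $g$-th generation at step $k$. Put $w=U^{-1}\nabla d_k(h)$, and let $\tau_H'$ be the unit vector along
\[
w+\big(10^{-g}-\ip wz\big)_+\,z.
\]
This vector has inner product at least $10^{-g}$ with $z$. So $(\tau_H)\mapsto(\tau_H')$ is a continuous self-map, and we take a fixed point.

Suppose that the $g$-th generation of a branch is aligned with a vector of norm at least $10^{1-g}$, as it is for $g=1$. Then $\ip wz\ge10^{-g}$ by \eqref{eq-seed}, so $\tau_H=w/|w|$. By Proposition \ref{prop-restart}, the next generation is aligned with $v'=Uw$, whose norm is at least $10^{-g}$. Induction completes the proof.
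\end{proof}

\subsection{Divergence of LP}

Fix these frames and set $\lambda=\lambda_0e^{-\ep}$. Then $1+1/(4\mu)\le\lambda\le(1-\gamma)\lambda_0$, and $\lambda\to2$ as $p\to\infty$ with $\mu$ fixed.

\begin{proof}[Proof of Theorem \ref{thm-div}(a) and (b)]
On the hubs of an active cell, \eqref{eq-grow} gives $d_k=d_k(h_k^\pm)+O^*(\ep A_k)$. So $|d_k|\ge A_k/2$ throughout at least one of the two hubs. Summing over the cells reached by $k$ bulk steps, we find
\[
\|d_k\|_1\ge\tfrac14\gamma(1-\gamma)^k\,3^{-W}\lambda_0^k,
\]
which proves (b).

For (a), follow a random branch. The numbers $T_1,T_2,\dots$ of bulk steps in its generations are independent and geometric, with mean $\overline T=(1-\gamma)/\gamma$. The $g$-th hub step occurs at level $k_g=T_1+\dots+T_g+(g-1)G$. Since $3^W\mu^G\,O^*(1)\le e^{\rho^2}$, Propositions \ref{prop-grow} and \ref{prop-frames} give
\[
A_{k_{g+1}}\ge e^{-\rho^2}\lambda_0^{T_{g+1}}A_{k_g}.
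\]
By the strong law of large numbers, almost surely
\[
\liminf_{g\to\infty}\frac{\log A_{k_g}}{k_g}\ge\frac{\overline T\log\lambda_0-\rho^2}{\overline T+G}\ge\log\lambda.
\]
The sign of each hub step is a fair coin, independent of the earlier steps. So almost every $x$ satisfies $|d_{k_g}(x)|\ge A_{k_g}/2$ for infinitely many $g$. As $d_k=f-f_{k-1}$, this proves (a).
\end{proof}

For a finite sample the residuals at the nodes eventually vanish. We must show that the remaining levels do not repair the error at the new point.

\begin{proof}[Proof of Theorem \ref{thm-div}(c)]
Let $m_i=((1-\gamma)/N)^i$, and let $K$ be the largest integer with $nm_K\ge1$. Then $K\ge(\log n)/(3\rho^2)-1$ and $nm_{K-1}\le2e^{4\rho^2}$. With probability $(1-\gamma)^K\gamma/2$, the point $X$ takes $K$ bulk steps and then enters $H_K^-$. Fix such an $X$ and its branch.

Consider the event that $Q_K$ contains exactly one sample $Y$, and that $Y\in H_K^+$. Its probability is $\frac12\gamma nm_K(1-m_K)^{n-1}$, which is bounded below independently of $n$. Condition on it. Let $S$ be one of the sets $H_i^\pm$ or $Q_i\setminus Q_K$, with $i<K$. The number of samples in $S$ is binomial with mean $(1+o(1))n\nu(S)$, uniformly in $S$, and $n\nu(S)\ge\gamma N^{K-i}/2$. By Chebyshev's inequality, all these counts are within a factor $1\pm\ep$ of $n\nu(S)$, except with probability $O(\ep^{-2}(\gamma N)^{-1})\le1/2$.

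When this happens, the empirical measure satisfies (B). For LP run on the sample, Proposition \ref{prop-grow} then gives $A_K\ge3^{-W}\lambda_0^K$ and $L_{K-1}\le\mu^{3/2}L_K=O^*(A_K)$.

Let $x\in\{X,Y\}$, $j\ge K$ and $l=j-K+1$. The hubs of $Q_{K-1}$ contain at most $3e^{3.5\rho^2}$ samples, and its bulk children at most $4e^{4\rho^2}$. Apply \eqref{eq-compare} with $S'=\{Y\}$, using Lemma \ref{lem-geom}(ii) and $|x-Y|\le3R\sigma_K$:
\[
P_j(x,Q_{K-1}\setminus Q_K)\le3e^{(3.5-0.98\cdot4^l)\rho^2}+4e^{(4-1.98\cdot4^l)\rho^2}\le\ep^l.
\]
So at these two points, \eqref{eq-loc1} also holds for $i=K-1$. Since $Y$ is the only sample in $Q_K$, Lemma \ref{lem-deriv} gives
\[
|s_j(x)-d_j(Y)|\le\sum_{i<K}\ep^{j-i}\osc_{Q_i}d_j\le2\ep^l[d_j]_{K-1}\le6\rho(4\ep)^lL_{K-1}.
\]
Hence $\sum_{j\ge K}|s_j(X)-s_j(Y)|=O^*(\ep A_K)$. Using $F_n(Y)=f(Y)$, we conclude that
\[
F_n(X)-f(X)=d_K(Y)-d_K(X)+\sum_{j\ge K}\big(s_j(X)-s_j(Y)\big)=2A_K+O^*(\ep A_K)\ge A_K.
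\]
Therefore $\E|F_n(X)-f(X)|\ge c(1-\gamma)^K\lambda_0^K\ge c\lambda^K$, with $c>0$ independent of $n$. This proves (c) with $\alpha=(\log\lambda)/(3\rho^2)$.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

For Lipschitz functions and errors measured in the mean, the separation distance can be removed from the estimates of \cite{leeb} up to a dimension of order $\mu\log\mu$, and no further. Equivalently, among ratios $\mu\ge2$, universal consistency in high dimension $p$ requires $\mu$ of order $p/\log p$, and that order suffices. In particular, the common choice $\mu=2$ can fail on exact samples of a linear function.

The constant $C_0$ from our proof is very large, and the example is a singular measure, so we make no claim about how often the effect appears in practice. We have not determined the least dimension in which $\mu=2$ fails, or treated ratios $1<\mu<2$. For finite samples we proved that the error grows in expectation; whether it can also tend to infinity in probability remains open.

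\end{document}
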